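\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\ind}{in}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
{\huge Optimal Flows from Logarithmically Many Rounds of Linear Tests, and Robust Network Optimization under Low-Rank Correlations\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
{\small\centerline{\bf Abstract}
We consider binary network flow problems with $n$ arcs, such as the assignment problem. For integer costs of absolute value at most $2^L$, $L\ge2$, we prove that the set of optimal solutions is determined by $O(\log n)$ rounds of linear tests on the cost vector, with $L^{n^{o(1)}}$ tests per round. This is an existence result for decision trees. It implies that every $r$-dimensional projection of the flow polytope with coefficients of polynomial encoding length has at most $2^{r\cdot n^{o(1)}}$ faces, uniformly in $r$. We apply this to robust optimization over an ellipsoid whose matrix is given as a positive diagonal matrix plus a positive semidefinite matrix of rank $r$. For data of polynomial encoding length, the robust counterpart can be solved exactly in time $2^{(r+1)n^{o(1)}}$. For $r=n^\alpha$ with fixed $0<\alpha<1$, the exponent is optimal up to the factor $n^{o(1)}$ under the Exponential Time Hypothesis.

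\bigskip\noindent
{\bf Keywords.} Robust Optimization, Network Flows, Parametric Optimization\par}

\section{Introduction}

We study combinatorial optimization problems of the form
\begin{equation}\label{CP}\tag{CP}
\min_{x\in X}\;c^\top x,\qquad X=\{x\in\{0,1\}^n\mid Ax=b\}\neq\emptyset,
\end{equation}
where $A$ is the node-arc incidence matrix of a directed graph. Examples are the assignment problem and the shortest path problem in acyclic graphs. If the costs vary in an ellipsoid with center $c$ and positive definite matrix $M$, the robust counterpart is
\begin{equation}\label{RP}\tag{RP}
\min_{x\in X}\;c^\top x+\sqrt{x^\top M^{-1}x}.
\end{equation}
Buchheim and De Santis~\cite{BDS} solve \eqref{RP} by branch-and-bound. They recall that it is NP-hard for general $M$, and that even for diagonal $M$ no polynomial algorithm is known in the shortest path case; see also~\cite{BK}. This raises the question of how much correlation is needed to make \eqref{RP} hard. To measure correlation, we write
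\begin{equation}\label{rank}
M=D+FF^\top,\qquad D\text{ positive diagonal},\quad F\in\R^{n\times r}.
\end{equation}
The case $r=0$ is the uncorrelated one, and every positive definite matrix has this form with $r\le n$. Such an $M$ is the inverse covariance matrix of independent normal costs after $r$ noisy linear observations.

Under \eqref{rank}, the objective of \eqref{RP} is a concave function of $r+2$ linear forms. One is thus led to count the faces of projections of $\conv X$. For shortest paths, this is well understood. Planar projections have at most $n^{O(\log n)}$ vertices~\cite{Gus}, and this is tight~\cite{Car,MS,GR}. The upper bound was applied to stochastic shortest paths in~\cite{NKBM}. Chillara, Gajjar and Raja recently extended it to $n^{O(r\log n)}$ in dimension $r$; see the overview in~\cite{MW}. These results rely on cutting an optimal path into optimal halves. Much less is known for the $k\times k$ assignment problem. Even in the plane, the bounds given by Hrube\v s and Yehudayoff~\cite{HY} are $2^{\Omega(\log^2k)}$ and $2^{O(k)}$. The lattice bounds of Michini and Wang~\cite{MW} hold in any dimension, but are exponential in the encoding length.

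Our main result, Theorem~\ref{thm:tree}, concerns all cost vectors at once. For integer costs bounded by $2^L$, the optimal solutions of \eqref{CP} are determined by $O(\log n)$ rounds of $L^{n^{o(1)}}$ linear tests each. Linear decision trees of polynomial depth exist for very general problems~\cite{MadH,KLM}; the point here is the small number of rounds. The tests of one round have few joint outcomes on an $r$-dimensional space of costs. For polynomial encoding length, we thus obtain $2^{r\cdot n^{o(1)}}$ faces in dimension $r$, where the $o(1)$ does not depend on $r$. The linear dependence on $r$ is best possible, and it yields an essentially optimal running time for \eqref{RP} when $r=n^\alpha$.

The proof borrows several ideas. Maxima and minima of dual solutions are a basic tool of discrete convex analysis~\cite{Mur}. Bisecting many sets at once, so that the numbers of crossings add up instead of multiplying, is the principle of polynomial partitioning~\cite{GK}. We average over random samples as Clarkson and Shor do~\cite{CS}, and we use directed ball growing as in~\cite{Sey,BPW}. Eliminating cycles in logarithmically many rounds is inspired by Fenner, Gurjar and Thierauf~\cite{FGT}.

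Section~\ref{sec:dual} collects facts about dual solutions. In Section~\ref{sec:paths}, we show that almost tight paths have few possible weights. The decision tree is constructed in Section~\ref{sec:tree} and applied to \eqref{RP} in Section~\ref{sec:robust}. Section~\ref{sec:conc} lists open questions.

Throughout, logarithms are binary, $N:=4n$, and $n$ is assumed to be sufficiently large; for bounded $n$, our upper bounds are trivial. The symbol $\xi$ stands for a quantity depending only on $n$ with
\[
1\le\xi\le\exp\big(O((\log n)^{3/4}\log\log n)\big)=n^{o(1)}.
\]
Its value may change between occurrences.

\section{Dual Solutions}\label{sec:dual}

Let $G=(V,E)$ be a simple undirected graph with at most $N$ vertices. We are given real weights with $w(uv)=-w(vu)$ and a vector $d\in\Z^V$. A \emph{state} is a pair $(p,O)$ of a potential $p\in\R^V$ and an orientation $O$ of $G$ such that every arc $uv$ of $O$ has nonnegative \emph{slack}
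\[
g(uv):=w(uv)-p(u)+p(v).
\]
We then call $O$ feasible for $p$. The \emph{defect} of the state is $\df:=\|\ind_O-d\|_1$, where $\ind_O$ is the vector of in-degrees. For an edge $e=uv$ with a fixed reference direction, let $\gamma_e(p):=p(u)-p(v)-w(uv)$. The slack of $e$ is $|\gamma_e(p)|$, and its orientation is forced unless $\gamma_e(p)=0$. Weights and slacks of paths are obtained by summation.

When comparing several states at a vertex, we order them by their potentials. Ties are broken by one fixed order of the states. An edge is \emph{crossing} for two states if they orient it differently and their order differs at its two ends.

\begin{lemma}\label{lem:cross}
Let $U$ be the set of vertices at which $(p,O)$ is above $(p',O')$.
\begin{itemize}
\item[(a)] $O$ directs every crossing edge into $U$. The number of crossing edges is at most the sum of the two defects.
\item[(b)] If an arc $uv$ of $O$ enters $U$ and is not crossing, then $|p-p'|\le g(uv)$ at both $u$ and $v$.
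\end{itemize}
\end{lemma}
\begin{proof}
Let $\Delta=p-p'$. It is strictly larger inside $U$ than outside. If $uv\in O$ and $vu\in O'$, then $\Delta(v)-\Delta(u)=g(uv)+g'(vu)\ge0$. So $O$ directs the crossing edges into $U$, and their number is $\sum_{v\in U}(\ind_O(v)-\ind_{O'}(v))$. In (b), we have $\Delta(u)\le0\le\Delta(v)$ and $\Delta(v)-\Delta(u)=g(uv)-g'(uv)\le g(uv)$.
\end{proof}

Now consider states $(p_i,O_i)$, $i=1,\dots,k$, of defect at most $T$. Let $\hat p$ be obtained from the $p_i$ by a fixed expression of pointwise maxima and minima. At each vertex $v$, the expression selects an index $i(v)$.

\begin{lemma}\label{lem:lattice}
Let $E_\times$ be the set of edges that are crossing for some pair of these states. Some orientation $\hat O$ feasible for $\hat p$ agrees with both $O_{i(u)}$ and $O_{i(v)}$ on every edge $uv\notin E_\times$. In particular,
\[
|\ind_{\hat O}(v)-d(v)|\le\chi(v):=\deg_{E_\times}(v)+\sum_i|\ind_{O_i}(v)-d(v)|,
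\qquad \sum_v\chi(v)\le3k^2T.
\]
\end{lemma}
\begin{proof}
Let $uv\notin E_\times$, and view the expression as a monotone Boolean function. It accepts the set of indices weakly above $i(u)$ at $u$, and rejects the set of indices strictly above $i(v)$ at $v$. Hence some index $j$ is weakly above $i(u)$ at $u$ and weakly below $i(v)$ at $v$. By symmetry, some $j'$ is weakly below $i(u)$ at $u$ and weakly above $i(v)$ at $v$.

Two indices whose order differs at $u$ and $v$ orient $uv$ in the same way. Thus $j$ and $j'$ agree on $uv$. Each of $i(u),i(v)$ equals one of $j,j'$ or changes its order with one of them, so it agrees as well. The common direction is feasible for $\hat p$, since
\[
p_{j'}(u)-p_{j'}(v)\le\hat p(u)-\hat p(v)\le p_j(u)-p_j(v).
\]
Finally, $|E_\times|\le k^2T$ by Lemma~\ref{lem:cross}.
\end{proof}

For the plain maximum or minimum, we need a bound linear in $k$. Call $\{v\mid i(v)=i\}$ the \emph{region} of $i$. Call $uv$ a \emph{ridge} if $O_{i(u)}$ and $O_{i(v)}$ differ on it.

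\begin{lemma}\label{lem:max}
Let $\hat p=\max_ip_i$ or $\hat p=\min_ip_i$. There are at most $2kT$ ridges. Some state $(\hat p,\hat O)$ of defect at most $3kT$ agrees with $O_{i(u)}$ on every other edge $uv$.
\end{lemma}
\begin{proof}
The sum $\sum_v\ind_{O_{i(v)}}(v)$ counts every non-ridge once. By Lemma~\ref{lem:cross}(a), it counts every ridge twice for the maximum, and not at all for the minimum. It differs from $|E|=\sum_v\ind_{O_1}(v)$ by at most $2kT$. On a non-ridge, the common direction is feasible because $\hat p(u)-\hat p(v)$ lies between the corresponding differences for $i(u)$ and $i(v)$. So the defect is at most $kT$ plus the number of ridges.
\end{proof}

\section{Weights of Almost Tight Paths}\label{sec:paths}

The number of orientations occurring in states of defect $T$ can be exponential in $T$. Nevertheless, after deleting slightly more than $T$ edges, all paths of small slack have their weight near a small set that does not depend on the state.

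\begin{theorem}\label{thm:paths}
Let $|w|\le W$, where $W\ge2$. There is a set $\cD\subseteq\R$, depending only on $G,w,d$, with $\log|\cD|\le\xi\log(N\log W)$ and the following property. For every state $(p,O)$ there is a set $S$ of at most $\xi(\df+1)$ edges such that, for every directed path $R$ of $O$ avoiding $S$, the weight $w(R)$ is within $\xi N(g(R)+1)$ of an element of $\cD$.
\end{theorem}

The proof takes up the rest of this section.

\subsection{The Induction}

We use the parameters
\[
\omega:=\lceil(\log N)^{1/4}\rceil,\quad k_1:=\omega^{10\omega},\quad k_2:=k_1^{3\omega},\quad k_3:=k_2^{4\omega},
\]
\[
s:=\lceil\log_{3/2}k_3\rceil=O(\omega^3\log\omega),\quad m:=2sk_1k_2,\quad H:=k_3^2\log(N\log W),
\]
and put $K(\Phi):=(k_3\Phi)^{1/\omega}$. For $1/k_3\le\Phi\le N^2$, let $B(\Phi)$ be the assertion of Theorem~\ref{thm:paths}, for all $G,w,d$, with the three bounds replaced by
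\begin{equation}\label{bounds}
\log|\cD|\le K(\Phi)H,\qquad |S|\le K(\Phi)\Big(\df+\frac{|V|^2}{\Phi}\Big),\qquad K(\Phi)N(g(R)+1).
\end{equation}
The theorem follows from $B(N^2)$. For $\Phi\le1$, we may take $S=E$. So let $\Phi>1$, and assume $B(\Phi/k_i)$ for $i=1,2,3$.

We make three reductions, at the cost of a constant factor in \eqref{bounds}. First, we treat components separately, so $G$ is connected. Second, we treat each value of the defect separately; values above $N^2$ are trivial. Let
\[
T:=\df+|V|^2/\Phi .
\]
Third, any gap larger than $W$ between consecutive values of $p$ can be shrunk to $W$. This preserves feasibility and increases no slack, so we may assume $p\in[0,NW]^V$. We then keep one state for each pair $(\lfloor p\rfloor,O)$, which changes the slack of a path by less than $2$. This leaves a set $\cZ$ of states with $\log|\cZ|=O(N^2\log W)$.

We will partition $\cZ$ into few \emph{classes}. Each path will be cut into few parts, whose weights can be described briefly once the class is known.

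\subsection{Balancing}

\begin{lemma}\label{lem:balance}
Let $A_1,\dots,A_j\subseteq V$ be nonempty. To each $z=(p,O)\in\cZ$ one can assign a state $(q_z,O^*_z)$ of defect at most $9T$ and one of $(jN\log W)^{O(j)}$ labels, such that:
\begin{itemize}
\item[(a)] Each of the inequalities $p-q_z\ge\frac1{100}$ and $p-q_z\le-\frac1{100}$ holds on at most two thirds of any $A_i$.
\item[(b)] If $z,z'$ have the same label, then
$|\gamma_e(q_z)-\gamma_e(q_{z'})|\le\max\{1,|\gamma_e(q_{z'})|\}/(100N)$ for all $e\in E$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $u_i$ be the uniform probability vector on $A_i$. Let $\Psi$ be a primitive of $\arsinh$, and $\kappa:=T/(N^2\arsinh(3NW))$. For $\alpha\in\R^j$ with $\|\alpha\|_1\le6T$, let $q(\alpha)$ minimize
\[
\sum_{e=uv}\max\{q(u),q(v)+w(uv)\}+\kappa\sum_e\Psi(\gamma_e(q))+\kappa\sum_v\Psi(q(v))-\Big(d+\sum_i\alpha_iu_i\Big)^{\!\top}q
\]
over the box $[-1,NW+1]^V$. By strict convexity, $q(\alpha)$ is unique and continuous in $\alpha$. The optimality condition reads
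\begin{equation}\label{opt}
\ind_y+\zeta+\nu=d+\sum_i\alpha_iu_i .
\end{equation}
Here $y$ is a convex combination of orientations feasible for $q(\alpha)$, the vector $\nu$ lies in the normal cone of the box, and $\zeta$ is the gradient of the two $\Psi$-terms. The choice of $\kappa$ gives $\|\zeta\|_1\le T$.

Let $\sigma(\alpha)$ be the vector $100(q(\alpha)-p)$ truncated to $[-1,1]$. By Brouwer's theorem, the variational inequality for the continuous map $\alpha\mapsto(u_i^\top\sigma(\alpha))_i$ on the ball $\|\alpha\|_1\le6T$ has a solution. That is, for some $\alpha$ and $\sigma=\sigma(\alpha)$,
\[
\sum_i\alpha_iu_i^\top\sigma=-6T\max_i|u_i^\top\sigma| .
\]
If $y$ partly reverses an arc $uv$ of $O$, then $\sigma(u)\ge\sigma(v)$, as in the proof of Lemma~\ref{lem:cross}. Hence $(\ind_y-\ind_O)^\top\sigma\ge0$. Moreover $\nu^\top\sigma=\|\nu\|_1$, since $p$ has distance at least one from the boundary of the box. Multiplying \eqref{opt} by $\sigma$ yields
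\[
6T\max_i|u_i^\top\sigma|+\|\nu\|_1\le2T .
\]
Thus $|u_i^\top\sigma|\le1/3$, which gives (a) for $q_z:=q(\alpha)$. Also $\|\ind_y-d\|_1\le9T$. By integrality of network flows, some orientation $O_z^*$ feasible for $q_z$ satisfies the same bound.

For (b), let $q=q(\alpha)$ and $q'=q(\alpha')$, and suppose that $q-q'$ differs at the two ends of $e$. Choose $\theta\ne0$ strictly between the two values; by symmetry, $\theta>0$. Subtract the two equations \eqref{opt} and sum over the set $\{q-q'>\theta\}$. On the left, edges inside this set contribute zero. By monotonicity, all contributions of boundary edges and of vertices are nonnegative. Therefore
\[
\kappa\,|\arsinh\gamma_e(q)-\arsinh\gamma_e(q')|\le\|\alpha-\alpha'\|_1 .
\]
Label $z$ by the cell containing $\alpha$ in a grid whose cells have $\ell_1$-diameter $\kappa/(400N)$. Then (b) follows from $|\sinh(x+t)-\sinh x|\le2|t|(1+|\sinh x|)$ for $|t|\le1/2$.
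\end{proof}

\subsection{Reference States}\label{sec:ref}

In $s$ stages, we refine the partition of $\cZ$ and attach at most $m$ \emph{references} to each $z\in\cZ$. A reference is a state of defect at most $9T$. All members of a class will have the same references up to adding a constant to each potential. They will also have the same order of the references at every vertex.

For a set $J$ of references, let $V_J$ be the set of vertices at which all references in $J$ are below all other references. It depends only on the class. Each vertex lies in at most $m+1$ of the sets $V_J$. A stage applies the following four steps to each current class.

\paragraph{Step 1: balancing.}
Apply Lemma~\ref{lem:balance} to the sets $V_J$ with $|V_J|>|V|/k_3$. There are at most $(m+1)k_3$ of them, including $V_\emptyset=V$. Split the class by labels. In each new class, let $(q_0,O_0^*)$ be the state assigned to one fixed member. For $z=(p,O)$ in the class, write
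\[
p=q_0+h_z+f_z,\qquad h_z:=q_z-q_0,\qquad f_z:=p-q_z .
\]

\paragraph{Step 2: landmarks.}
Let $\rho(u,v)$ be the smallest number $\rho\ge1$ such that $u$ and $v$ are connected by edges with $|\gamma_e(q_0)|\le\rho$. In particular, $\rho(v,v)=1$. This distance satisfies the ultrametric inequality, and Lemma~\ref{lem:balance}(b) gives
\begin{equation}\label{lip}
|h_z(u)-h_z(v)|\le\rho(u,v)/100 .
\end{equation}
Choose a \emph{landmark} in each inclusionwise minimal $\rho$-ball with more than $|V|/k_1$ vertices. These balls are disjoint, so there are at most $k_1$ landmarks. Let $\rho(v)$ be the distance from $v$ to a nearest landmark.

If $\rho(v)>1$, the \emph{cluster} of $v$ is the ball $\{u\mid\rho(u,v)<\rho(v)\}$. It contains no landmark and thus at most $|V|/k_1$ vertices. We call these clusters \emph{small}. The vertices with $\rho(v)=1$ form one further cluster. The function $\rho(\cdot)$ is constant on clusters, and
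\begin{equation}\label{between}
|\gamma_e(q_0)|\ge\max\{\rho(u),\rho(v)\}\quad\text{if $e=uv$ joins different clusters.}
\end{equation}

\paragraph{Step 3: sampling.}
Consider a tuple $(z_1,\dots,z_{k_2})$ of members of the class, with potentials $p_i$. For each landmark $\ell$, form the maximum and the minimum of the potentials $p_i-h_{z_i}(\ell)$ as in Lemma~\ref{lem:max}, breaking ties by position. For each resulting state, $B(\Phi/k_2)$ provides an exceptional set of at most $4k_2TK(\Phi/k_2)$ edges.

The \emph{share} of position $i$ consists of the ridges incident to its region and the exceptional edges inside its region, over all these at most $2k_1$ states. The sizes of the shares sum to at most $16k_1k_2TK(\Phi/k_2)$. So in every tuple some position has a share of size at most
\begin{equation}\label{share}
16k_1TK(\Phi/k_2).
\end{equation}
Let $Y$ be a nonempty subset of the class. By averaging over $Y^{k_2}$, we can fix a position and the other $k_2-1$ entries so that at least $|Y|/k_2$ members of $Y$ satisfy \eqref{share} when put in this position. These members form a new class, and we repeat with the rest. This produces $O(k_2\log|\cZ|+1)$ classes, each with $k_2-1$ fixed \emph{samples} $z_i$.

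\paragraph{Step 4: new references.}
For each landmark $\ell$, attach to $z$ the references with potentials
\[
C^\pm_\ell:=q_0+h_z(\ell)\pm\rho(\cdot,\ell)/16,\qquad
P_{\ell,i}:=p_i-h_{z_i}(\ell)+h_z(\ell),
\]
where $z_i$ runs through the samples. We equip $P_{\ell,i}$ with the orientation of $z_i$, and $C_\ell^\pm$ with $O_0^*$. The latter is feasible because $\rho(\cdot,\ell)$ changes by at most $|\gamma_e(q_0)|$ along an edge $e$. Extend the tie-breaking order so that, for each $\ell$, the state $z$ and the $P_{\ell,i}$ are ordered as in their tuple.

Finally, split the class by the order of all references at all vertices. Each pair of references involves one real shift, which is compared with $|V|$ fixed numbers. So there are at most $(2N+1)^{m^2}$ outcomes.

\medskip
After $s$ stages, the logarithm of the number of classes is
\[
O\big(smk_3\log(mk_3N\log W)\big)\le H .
\]

\begin{lemma}\label{lem:shrink}
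Let $z\in\cZ$ and $v\in V$. Suppose that, in every stage, $|f_z(v)|>\rho(v)/8$, and for no landmark $\ell$ is $z$ above all $P_{\ell,i}$ or below all $P_{\ell,i}$ at $v$. Let $J$ be the set of references below $z$ at $v$. Then $|V_J|\le|V|/k_3$.
\end{lemma}
\begin{proof}
Consider a stage. By symmetry, let $f_z(v)>\rho(v)/8$. Let $\ell$ be a nearest landmark of $v$. By \eqref{lip}, we have $p(v)>C_\ell^+(v)$, so $C^+_\ell\in J$. Some $P_{\ell,i}$ is not in $J$. Every vertex $u$ that is still in $V_J$ after this stage thus satisfies $P_{\ell,i}(u)\ge C_\ell^+(u)$. By \eqref{lip} for $z_i$,
\[
f_{z_i}(u)\ge\Big(\frac1{16}-\frac1{100}\Big)\rho(u,\ell)\ge\frac1{100}.
\]
Suppose that the set $V_J$ defined by the earlier references has more than $|V|/k_3$ vertices. Then it was one of the sets used in Step 1, for $z_i$ as well as for $z$. By Lemma~\ref{lem:balance}(a), at most two thirds of it remain. The claim follows from the choice of $s$.
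\end{proof}

\subsection{The Exceptional Edges}

Fix $z=(p,O)\in\cZ$. Within a stage, we write $f=f_z$. For each stage, choose a function $t$ that is constant on clusters and satisfies
\begin{equation}\label{margin}
\rho(v)/8\le t(v)\le\rho(v)/4,\qquad \big||f(v)|-t(v)\big|\ge\rho(v)/(16N)\qquad(v\in V).
\end{equation}
This is possible because $N$ open intervals of length $\rho/(8N)$ cannot cover a closed interval of length $\rho/8$. In the same way, for each distance $\delta$ between two landmarks, choose a number $t_\delta\in[\delta/8,\delta/4]$ at distance at least $\delta/(16N)$ from all values $|f(v)|$. By \eqref{lip} and \eqref{between}, $O_z^*$ is feasible for $q_z\pm t$. It is clearly feasible for $q_z\pm t_\delta$.

The set $S$ has three parts.

\paragraph{Small clusters.}
In each stage, put into $S$ the edges that are crossing for $z$ and one of the states $q_z\pm t$, $q_z\pm t_\delta$. These are $O(k_1^2T)$ edges. By Lemma~\ref{lem:lattice}, the median of $p$, $q_z-t$ and $q_z+t$ yields a state of defect $O(T)$. By \eqref{lip} and \eqref{between}, it agrees with $O_0^*$ on all edges between clusters.

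Restrict this state to a small cluster $U$. As degree vector on $U$, use $d$ minus the in-degrees that $O_0^*$ contributes from outside $U$. This instance depends only on the class, the stage and $U$. The defects of the restricted states sum to $O(T)$, and $\sum_U|U|^2\le|V|^2/k_1$. We add the exceptional sets given by $B(\Phi/k_1)$ to $S$. These are $O(TK(\Phi/k_1))$ edges per stage.

\paragraph{Regions.}
In each stage, add the share of $z$ to $S$.

\paragraph{Cells.}
Apply Lemma~\ref{lem:lattice} to $z$ and all its references, and add $E_\times$ to $S$. For each $J$ with $0<|V_J|\le|V|/k_3$, consider the state with potential
\[
\max\Big\{\max_{i\in J}p_i,\ \min\big\{p,\ \min_{i\notin J}p_i\big\}\Big\},
\]
where $i$ now runs through the references. At a vertex $u\notin V_J$, the selected index $i(u)$ is the top element of $J$. It depends only on the class.

Restrict this state to $V_J$. As degree of $v\in V_J$, use $d(v)$ minus the number of edges $uv$ with $u\notin V_J$ that $O_{i(u)}$ directs to $v$. This instance depends only on the class and $J$. By Lemma~\ref{lem:lattice}, the restricted state has defect at most $2\sum_{v\in V_J}\chi(v)$. Each vertex lies in at most $m+1$ sets $V_J$. Hence these defects sum to $O(m^3T)$, and $\sum_J|V_J|^2\le(m+1)|V|^2/k_3$. We add the exceptional sets given by $B(\Phi/k_3)$ to $S$.

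\medskip
Altogether, $|S|=O(K^*T)$, where
\[
K^*:=s^2K(\Phi/k_1)+s^4k_1^2K(\Phi/k_2)+s^4k_1^2m^3K(\Phi/k_3).
\]

\subsection{Splitting a Path}

\begin{lemma}\label{lem:split}
Consider a directed path, at most $j$ vertex sets called anchors, and at most $j$ vertex sets called cuts. Suppose that every arc of the path entering a cut has an end in an anchor. Then the path splits into $O(j^2)$ parts. Each part is a single arc, a \emph{jump}, which has both ends in the same anchor, or a \emph{piece}, which meets no anchor and lies entirely inside or outside each cut.
\end{lemma}
\begin{proof}
Follow the path. On reaching an anchor, jump to the last vertex of the path in this anchor and take one more arc. This happens at most $j$ times. Up to single arcs, at most $j+1$ subpaths remain, and they meet no anchor. They never enter a cut, so they leave each cut at most once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
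Let $R$ be a directed path of $O$ avoiding $S$, and let $\tau:=g(R)+1$. The weight of a subpath from $u$ to $v$ is within $\tau$ of $p(u)-p(v)$. We split $R$ in three passes.

\emph{First pass.} Each stage contributes the cuts $\{f>t\}$ and $\{f>-t\}$, and the anchor
\[
Y:=\{v\mid\rho(v)\le16N\tau,\ |f(v)|\le16N\tau\}.
\]
By Lemma~\ref{lem:cross}(b) and \eqref{margin}, an arc of $R$ entering one of these cuts has its ends in $Y$. Lemma~\ref{lem:split} gives $O(s^2)$ parts.

Consider a jump from $u$ to $v$ in $Y$. We claim that $\delta:=\rho(u,v)\le200N\tau$. Otherwise, by the ultrametric inequality, $\delta$ is the distance between the landmarks nearest to $u$ and $v$. As $\delta/(16N)>\tau$, Lemma~\ref{lem:cross}(b) shows that no arc of $R$ enters $\{f>t_\delta\}$ or $\{f>-t_\delta\}$. Since $|f|<t_\delta$ at $u$ and $v$, we get $|f|<t_\delta\le\delta/4$ along the whole jump. But the jump contains an edge with $|\gamma_e(q_0)|\ge\delta$. Its slack is then at least $0.99\delta-\delta/2>\tau$, a contradiction. By the claim and \eqref{lip}, the weight of the jump is within $35N\tau$ of $q_0(u)-q_0(v)$.

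Now consider a piece with $|f|<t$ in some stage. An arc $uv$ of it between different clusters would have slack at least $0.49\max\{\rho(u),\rho(v)\}$, by \eqref{lip} and \eqref{between}. Its ends would then be in $Y$. A vertex of the piece with $\rho(v)=1$ would also be in $Y$. So the piece lies in one small cluster. It is a directed path of the state constructed for that cluster, with unchanged slack. Hence $B(\Phi/k_1)$ approximates its weight.

\emph{Second pass.} On all other pieces, $|f|>t$ holds in every stage. For each stage and landmark $\ell$, we take two cuts: the set where $z$ is above all $P_{\ell,i}$, and the complement of the set where $z$ is below all of them. As anchors, we take
\[
\{v\mid |p(v)-\max_iP_{\ell,i}(v)|\le\tau\}\quad\text{and}\quad\{v\mid |p(v)-\min_iP_{\ell,i}(v)|\le\tau\}.
\]
An arc of $R$ entering such a cut has exactly one end in the region of $z$, and it is not a ridge. Apply Lemma~\ref{lem:cross}(b) to $z$ and the sample selected at the other end. It shows that this end lies in an anchor. So Lemma~\ref{lem:split} applies, and we obtain $O(s^4k_1^2)$ parts in total.

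The functions $\max_iP_{\ell,i}$ and $\min_iP_{\ell,i}$ are determined by the class up to additive constants. Thus the class, the anchor and the two ends determine the weight of a jump up to $3\tau$. A piece inside a region of $z$ is a directed path of the corresponding state from Step 3, with unchanged slack. It avoids the exceptional set of that state. Hence $B(\Phi/k_2)$ for the instance $(G,w,d)$ approximates its weight.

\emph{Third pass.} All vertices of the remaining pieces satisfy the hypothesis of Lemma~\ref{lem:shrink}. For each reference, take as a cut the set where $z$ is above it. Take as an anchor the set where the two potentials differ by at most $\tau$. Since $R$ avoids $E_\times$, Lemma~\ref{lem:split} applies, and we obtain $O(s^4k_1^2m^2)$ parts in total. Jumps are treated as in the second pass. On a piece, the set $J$ of references below $z$ is constant, and $|V_J|\le|V|/k_3$. The piece is a directed path of the state constructed for $J$, with unchanged slack. Hence $B(\Phi/k_3)$ approximates its weight.

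\emph{Counting.} Adding the approximations gives $w(R)$ up to $O(K^*N\tau)$. The approximating number is determined by the class and the following data for each part. First, $O(m+\log N)\le H$ bits specify its type and its arc, its anchor and ends, or its instance. Second, for a piece, we specify an element of the set provided by the induction hypothesis. These are $O(K^*H)$ bits in total. Finally,
\[
\frac{K^*}{K(\Phi)}=\frac{s^2}{\omega^{10}}+\frac{s^4k_1^2}{k_1^3}+\frac{s^4k_1^2m^3}{k_2^4}
\]
tends to zero as $N\to\infty$, independently of $\Phi$. All hidden constants are absolute, so \eqref{bounds} follows.
\end{proof}

\section{The Decision Tree}\label{sec:tree}

A \emph{linear test} returns the sign of an affine function of the cost vector. The tests of one round are made simultaneously and may depend on the answers from earlier rounds.

\begin{theorem}\label{thm:tree}
For every set $X$ as in \eqref{CP} and every $L\ge2$, there is a decision tree with $O(\log n)$ rounds and at most $L^\xi$ linear tests per round that determines the set of all optimal solutions of \eqref{CP} for every $c\in\Z^n$ with $\|c\|_\infty\le2^L$.
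\end{theorem}

Delete isolated nodes, and replace each arc $e$ by a path of three arcs with costs $c_e,0,0$. This gives a simple graph $G$ with at most $N$ vertices and edges, and weights $w_c$ that are linear in $c$. Represent $x\in X$ by reversing the arcs that carry flow. Then $X$ corresponds to the orientations with a certain in-degree vector $d$. Any two of them differ by disjoint directed cycles, and reversing a directed cycle changes the cost by its weight. For each integer $c$, duality provides a state $(p_c,O_c)$ for $w_c$ with defect zero and integer slacks $g$.

Let $a:=\lceil a_0\log^2N\rceil$ for a sufficiently large constant $a_0$. A \emph{zigzag} of $c$ is a closed walk $Z$ made of at most $a$ directed paths of $O_c$, each traversed forward or backward. Let $g(Z)$ be the sum of their slacks. Let $Z(\mu)$ be the weight of the walk under $w_\mu$. This is a linear form in $\mu$ with integer coefficients, and $|Z(c)|\le g(Z)$.

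Let $\cC$ be a set of cost vectors as in the theorem. For a linear form $\varphi$, put $\osc_\cC\varphi:=\max_\cC\varphi-\min_\cC\varphi$. A zigzag of $c\in\cC$ is \emph{critical} for $\cC$ if
\[
g(Z)<N^4\osc_\cC Z .
\]
Let $\pi(c,\cC)$ be the maximum value of a fractional packing of critical zigzags, where every edge has capacity one and traversals are counted with multiplicity. Clearly $\pi(c,\cC)\le N$. Each round will halve an upper bound on this number.

We call $\mu\in\R^n$ \emph{close} to $\cC$ if $|\varphi(\mu)-\varphi(c)|\le N\osc_\cC\varphi$ for all $c\in\cC$ and all linear forms $\varphi$.

\subsection{Keeping Paths Almost Tight}

Theorem~\ref{thm:paths} needs fixed weights. The next lemma lets us pass from $w_c$ to weights $w_\mu$ that are common to all $c\in\cC$.

\begin{lemma}\label{lem:move}
Let $\pi(c,\cC)\le T$ with $1\le T\le N$. Let $\cR$ be a family of at most $2aT$ directed paths of $O_c$ that uses each edge at most $\kappa$ times, where $1\le\kappa\le N$. There is a set $S$ of $O(\kappa^2aT)$ edges with the following property. For every $\mu$ close to $\cC$, some state for $w_\mu$ agrees with $O_c$ outside $S$ and gives slack at most $2g(R)$ to every arc outside $S$ of a path $R\in\cR$.
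\end{lemma}
\begin{proof}
By linear programming duality, there are edge lengths $y\ge0$ of total at most $aT$ such that every critical zigzag has length at least $a$. The \emph{fragments} of a path in $\cR$ are its maximal nontrivial subpaths avoiding the current set $S$. Initially, let $S$ contain all edges longer than $1/2$. Add at most $\kappa aT$ further edges, chosen greedily along the paths, so that all fragments have length at most one.

Give each vertex a \emph{mass}: $1/N$, plus the number of fragments starting there, plus $\kappa$ times the length of its incident edges. The total mass is $O(\kappa^2aT)$.

For $\theta\ge0$, call a fragment \emph{active} if its path $R$ has $g(R)\le\theta$. Let $G_\theta$ be the digraph formed by the arcs of $O_c$ outside $S$ of slack at most $\theta$, together with the reversed arcs of active fragments. Within a strong component of $G_\theta$, we define distances by allowing two kinds of moves. One may follow an arc of $O_c$ in the component, at its length. One may also \emph{hop} between any two vertices of an active fragment, at cost one.

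We run through the finitely many values $\theta$ of the form $g(e)$ or $g(R)$ in decreasing order. For each of them, we enlarge $S$ as follows until all strong components have diameter at most $a/5$.

Suppose that the distance from $u$ to $v$ in a component exceeds $a/5$. The out-ball of $u$ and the in-ball of $v$ of radius $a/10$ are disjoint. By symmetry, assume that the former contains at most half of the vertices of the component. Let $U(x)$ be the out-ball of radius $x$, and $\varepsilon:=1/(6\log N)$. As long as the total mass is polynomial in $N$, the choice of $a$ gives an integer $j\in[1,a/10-2]$ such that the mass $\beta$ of the ring $U(j+2)\setminus U(j-1)$ is at most $\varepsilon$ times the mass of $U(j-1)$.

By averaging over $x\in[j,j+1)$, some $U=U(x)$ is left by at most $\beta/\kappa$ arcs of $O_c$ in the component. Active fragments meeting both $U$ and its complement lie in the ring, so there are at most $\beta$ of them. Each enters $U$ at most once more often than it leaves. Add to $S$ the leaving arcs and the arcs of active fragments that enter $U$. Whenever an active fragment loses an arc, increase the mass of the head by one. Both $|S|$ and the total mass grow by at most $3\beta$, hence by at most $3\varepsilon$ times the mass of $U$.

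No arc of the component leaves $U$ any more. So the strong component of each vertex in $U$ has been halved, which happens at most $\log N$ times per vertex. At any time, the total growth is thus at most half of the current total mass. Hence the mass at most doubles, and $|S|=O(\kappa^2aT)$ at the end.

Now let $\mu$ be close to $\cC$, and $\Delta:=w_\mu-w_c$. Give each arc $e$ of $O_c$ outside $S$ the cost $g(e)+\Delta(e)$. For each $R\in\cR$ containing $e$, add a reversed copy of cost $g(R)-\Delta(e)$. We claim that no directed cycle $C$ has negative cost. Let $\theta$ be the largest of the terms $g(e)$, $g(R)$ on $C$. Then $C$ lay in one strong component of $G_\theta$ when we finished processing $\theta$. Fix a root $o$ in this component, and shortest routes from and to $o$ for all its vertices.

For an arc $uv$ of $C$, consider the closed walks $o\to u\to v\to o$ and $o\to v\to o$, with hops replaced by subpaths of fragments. They contain at most $2a/5$ hops and have length at most $2a/5+1$. So they are zigzags and are not critical. Their slack is at most $aN\theta$. As $\mu$ is close to $\cC$, their $\Delta$-weight is at most $a\theta/N^2$ in absolute value. Summing the differences of these two walks over all arcs of $C$ gives $|\Delta(C)|\le2a\theta/N\le\theta$. This proves the claim.

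Hence there is a potential $p'$ such that $p'(u)-p'(v)$ is at most the cost of $uv$ for all these arcs. Under $p_c+p'$ and $w_\mu$, every arc $e$ of $O_c$ outside $S$ has nonnegative slack. If $e$ lies on $R$, this slack is at most $g(e)+g(R)$. It remains to orient the edges of $S$ feasibly.
\end{proof}

\subsection{One Round of Tests}

\begin{lemma}\label{lem:round}
Let $1\le T\le N$ and $\pi(c,\cC)\le T$ for all $c\in\cC$. There are $L^\xi$ linear tests such that every subset $\cC'\subseteq\cC$ with common answers satisfies $\pi(c,\cC')\le T/2$ for all $c\in\cC'$.
\end{lemma}
\begin{proof}
Among the differences of elements of $\cC$, choose a basis $v_1,\dots,v_k$ of their span with maximum volume. By Cramer's rule, every difference has coordinates in $[-1,1]$. Fix $c_0\in\cC$. Every vector
\begin{equation}\label{mu}
\mu=c_0+\sum_it_iv_i,\qquad t\in[0,1]^k,
\end{equation}
is close to $\cC$. Let $\varepsilon:=2^{-NL}$. Apply Theorem~\ref{thm:paths} to the weights $w_\mu/\varepsilon$, multiply the resulting set by $\varepsilon$, and add all edge weights. This gives a set $\cD_\mu$ of size at most $L^\xi$. Let $\cD^*_\mu$ consist of all signed sums of at most $\xi_0$ elements of $\cD_\mu$, where $\xi_0$ is a sufficiently large quantity of type $\xi$. Let $\Theta\le L^\xi$ be an integer bounding all $|\cD_\mu^*|$.

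From now on, $\mu$ is random: the $t_i$ in \eqref{mu} are independent and uniform on the multiples of $1/(16\Theta)$ in $(0,1]$. For a zigzag $Z$ of some $c\in\cC$, let $\tau(Z):=g(Z)+\varepsilon$. Call $Z$ \emph{predictable} if, with probability at least $1/2$, the value $Z(\mu)$ is within $N^3\tau(Z)$ of an element of $\cD_\mu^*$.

\emph{Claim 1. Every fractional packing of zigzags of $c\in\cC$ with value above $T/2$ uses a predictable zigzag.}

Draw $\lceil T\rceil$ zigzags independently, in proportion to their values in the packing. Each edge is traversed at most four times in expectation, and at most $a$ times by one zigzag. By the Chernoff bound, in some outcome no edge is traversed more than $\kappa:=2a\log N$ times. Apply Lemma~\ref{lem:move} to the directed paths that make up these zigzags. For each $\mu$, we get a state for $w_\mu$ of defect at most $2|S|\le\xi T$. Let $S_\mu$ be the union of $S$ and the exceptional set of this state from Theorem~\ref{thm:paths}. Then $|S_\mu|\le\xi T$.

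By averaging and Markov's inequality, one of the drawn zigzags $Z$ has, with probability at least $1/2$, at most $\xi$ traversals of edges in $S_\mu$. In this event, $Z$ splits into at most $\xi$ single edges and directed paths avoiding $S_\mu$. Each of these paths has slack at most $2Ng(Z)$ in the new state. So $Z(\mu)$ is within $\xi N^2\tau(Z)\le N^3\tau(Z)$ of a signed sum of at most $\xi$ elements of $\cD_\mu$. This number of summands does not depend on $\Theta$, and we take it as $\xi_0$. Claim 1 follows.

\emph{Claim 2. Let $\Gamma:=128N^5\Theta$. There is a set $\mathcal H$ of at most $8\Theta$ zigzags such that for every predictable $Z$ some $Z'\in\mathcal H$ satisfies $|Z-Z'|\le2\Gamma g(Z)$ on all of $\cC$.}

Scan the predictable zigzags of all $c\in\cC$ by increasing slack. Add $Z$ to $\mathcal H$ unless some earlier $Z'\in\mathcal H$ satisfies $|Z-Z'|\le\Gamma\tau(Z)$ on $\cC$. All values and slacks are integers, and $\Gamma\varepsilon<1$. So this inequality implies the one in the claim.

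To bound $|\mathcal H|$, let $Z'$ precede $Z$ in $\mathcal H$, and put $\varphi:=Z-Z'$ and $\tau:=\tau(Z)$. We show that
\begin{equation}\label{collision}
\Pr\big(|\varphi(\mu)|\le2N^3\tau\big)\le1/(8\Theta).
\end{equation}
We know that $|\varphi|>\Gamma\tau$ somewhere on $\cC$. If $\osc_\cC\varphi<\Gamma\tau/(2N)$, then $|\varphi(\mu)|>\Gamma\tau/2$ for all $\mu$, and the event is impossible. Otherwise $|\varphi(v_i)|\ge\Gamma\tau/(2N^2)$ for some $i$. Given the other coordinates, the event confines $t_i$ to an interval of length $1/(16\Theta)$. This proves \eqref{collision}.

For each $\mu$, assign to every $Z\in\mathcal H$ an element of $\cD^*_\mu$ within $N^3\tau(Z)$ of $Z(\mu)$, if there is one. Count the ordered pairs with the same assigned element. By the Cauchy--Schwarz inequality, their expected number is at least $|\mathcal H|^2/(4\Theta)$. By \eqref{collision}, it is at most $|\mathcal H|+|\mathcal H|^2/(8\Theta)$. Claim 2 follows.

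\emph{The tests.} Let $\eta:=1/(7\Gamma N^4)$. For each $Z'\in\mathcal H$, compare $Z'(c)$ with $0$ and with all numbers $\pm(1+\eta)^j$, $j\ge0$, of absolute value at most $aN2^L$. Also compare each coordinate of $c-c_0$ in the basis $v_1,\dots,v_k$ with all multiples of $\eta/N$ in $[-1,1]$. These are at most $L^\xi$ linear tests. If $\cC'$ has common answers, then
\[
\osc_{\cC'}Z'\le\eta|Z'(c)|\quad(Z'\in\mathcal H,\ c\in\cC'),\qquad \osc_{\cC'}\varphi\le\eta\osc_\cC\varphi\quad\text{for all linear }\varphi .
\]
Let $Z$ be a predictable zigzag of $c\in\cC'$, and take $Z'$ from Claim 2. Then $|Z'(c)|\le3\Gamma g(Z)$ and $\osc_\cC(Z-Z')\le4\Gamma g(Z)$. Hence $\osc_{\cC'}Z\le7\eta\Gamma g(Z)=g(Z)/N^4$, so $Z$ is not critical for $\cC'$. By Claim 1, $\pi(c,\cC')\le T/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Start with the set of all admissible cost vectors and $T=N$. After $\lfloor\log N\rfloor+1$ applications of Lemma~\ref{lem:round}, every set $\cC$ with common answers has $\pi(c,\cC)<1$ for all $c\in\cC$. So no directed cycle $C$ of $O_c$ is critical. As $g(C)=w_c(C)$, this means $|w_{c'}(C)-w_c(C)|\le w_c(C)/N^4$ for all $c'\in\cC$. Thus $w_{c'}(C)$ and $w_c(C)$ are both zero or both positive. It follows that $c$ and $c'$ have the same optimal solutions.
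\end{proof}

\section{Solving the Robust Problem}\label{sec:robust}

\begin{theorem}\label{thm:faces}
Let $X$ be as in \eqref{CP}. Let $C\in\Z^{r\times n}$, $r\ge1$, have entries of absolute value at most $2^L$, $L\ge2$. Then $\conv\{Cx\mid x\in X\}$ has at most $L^{r\xi}$ nonempty faces.
\end{theorem}
\begin{proof}
After deleting dependent rows, we have $r\le n$. Every nonempty face is the set of minimizers of some $\lambda\in\Z^r$ of encoding length polynomial in $n$ and $L$; see~\cite[Chapter 10]{Sch}. Apply Theorem~\ref{thm:tree} with a bound $L'=(nL)^{O(1)}$ that covers the cost vectors $C^\top\lambda$. Different faces lead to different leaves. The tests of one round are $j\le L^\xi$ affine functions of $\lambda$, and they have at most $(2j+1)^r$ sign patterns on $\R^r$. Multiplying over the $O(\log n)$ rounds gives the bound.
\end{proof}

The exponent must be at least linear in $r$: assignments in $r$ disjoint $4$-cycles project onto an $r$-dimensional cube.

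\begin{theorem}\label{thm:robust}
Let $M$ be given in the form \eqref{rank}, with rational $c,D,F$ of total encoding length $L$. Then \eqref{RP} can be solved exactly by a deterministic algorithm in time $L^{(r+1)\xi}$. For $L=n^{O(1)}$, this is $2^{(r+1)n^{o(1)}}$.
\end{theorem}
\begin{proof}
Let $Q:=(I+F^\top D^{-1}F)^{-1}$, which is positive definite. By the Woodbury formula, the objective at a binary point $x$ equals
\[
y_1+\sqrt{y_2-u^\top Qu},\qquad\text{where }\ y_1=c^\top x,\quad y_2=\sum_i\frac{x_i}{D_{ii}},\quad u=F^\top D^{-1}x .
\]
This function is concave on the convex set $\{y_2\ge u^\top Qu\}$, which contains the image of $X$. So its minimum is attained at a vertex of the image $\Pi\subseteq\R^{r+2}$ of $\conv X$. After clearing denominators, Theorem~\ref{thm:faces} shows that $\Pi$ has at most $L^{(r+1)\xi}$ faces.

We list all faces by gift wrapping~\cite{Swa}. Since $\conv X=\{x\in[0,1]^n\mid Ax=b\}$, a face of $\Pi$ can be stored as the set of bounds that are tight on its preimage. Given a face, linear programming yields in polynomial time its affine hull, one of its facets, and the second facet through any given facet of a facet. We find all facets of a face by searching their connected adjacency graph, computing the facets of each facet recursively. Results are stored, so each face is processed once. The total time is polynomial in $L$ and the number of faces.

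Finally, we compare the objective values of the vertices. Each involves only one square root, so the comparisons take polynomial time. We return a binary point in the preimage of the best vertex.
\end{proof}

For fixed $r$, and in particular for uncorrelated ellipsoids, the running time is $2^{L^{o(1)}}$. These cases of \eqref{RP} are therefore not NP-hard unless the Exponential Time Hypothesis (ETH) fails. For growing rank, we have a matching lower bound.

\begin{proposition}
Assume ETH, and fix $0<\alpha<1$. No algorithm solves all instances of Theorem~\ref{thm:robust} with $r\le n^\alpha$ and $L=n^{O(1)}$ in time $2^{o(n^\alpha)}$, even if \eqref{CP} is an assignment problem.
\end{proposition}
\begin{proof}
Under ETH, Max-Cut cannot be solved in time $2^{o(r)}$ on graphs with at most $r$ vertices and $r$ edges. This follows from the sparsification lemma~\cite{IPZ} and the standard linear-size reductions. Given such a graph, take one $4$-cycle for each vertex, and add isolated edges until $n=\lceil r^{1/\alpha}\rceil$. All perfect matchings have the same size $k$. Marking one edge in each $4$-cycle identifies them with vertex subsets of the given graph.

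Let $B\in\Z^{n\times r}$ contain a signed incidence matrix of the graph in the marked rows, and zeros elsewhere. Let $\delta:=2r+1$, $c:=0$ and $M:=(\delta I-BB^\top)^{-1}$. Then $x^\top M^{-1}x$ equals $\delta k$ minus the size of the cut given by $x$. Moreover, $M-I/\delta$ is positive semidefinite of rank at most $r$. Take its $LDL^\top$ decomposition and write each pivot as a sum of four rational squares. This gives the form \eqref{rank} with rational $F$ and at most $4r$ columns. The constant factor is absorbed by enlarging $n$.

It remains to find the four squares deterministically within the time allowed. We can instead avoid them. Put $M:=I+\epsilon^2BB^\top$ with $\epsilon:=1/(4rn)$, which has the form \eqref{rank} with $F=\epsilon B$. Since $\|BB^\top\|\le2r$, the value $x^\top M^{-1}x$ differs from $k-\epsilon^2\|B^\top x\|^2$ by at most $4r^2n\epsilon^4<\epsilon^2/2$. As $\|B^\top x\|^2$ is the size of the cut, every optimal solution of this instance gives a maximum cut.
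\end{proof}

\section{Conclusions}\label{sec:conc}

For binary network flows with costs of polynomial encoding length, logarithmically many rounds of $2^{n^{o(1)}}$ linear tests determine all optimal solutions. Under ETH, the complexity of the robust counterpart with correlations of the form \eqref{rank} and rank $n^\alpha$ is consequently $2^{n^{\alpha+o(1)}}$ for such data. We do not give an efficient construction of the decision tree; the algorithm of Theorem~\ref{thm:robust} uses it only in the analysis. We do not know whether $\xi$ can be replaced by a power of $\log n$, or whether the results extend to matchings in non-bipartite graphs.

\end{document}
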